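# Performance of first-order algorithms with an odd number of momentum steps on a given strongly convex quadratic problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study $k$-step momentum algorithms whose constant scalar parameters are tuned to one strongly convex quadratic problem with known Hessian eigenvalues. Over all quadratics with condition number $\kappa$, a third step cannot improve the heavy-ball rate. For a single problem it sometimes can. We determine the optimal three-step rate exactly for every spectrum and give an explicit test for improvement. For every odd $k\ge3$ and every spectrum, we determine the optimal settling time up to a factor that depends only on $k$. We also show that the last step of an odd-step algorithm often contributes nothing. The optimal $k$-step and $(k-1)$-step rates are exactly equal whenever all ratios of consecutive eigenvalues are at most $c_k\kappa^{2/5}$ (at most $c_7\kappa^{1/3}$ if $k=7$), where $c_k>0$ depends only on $k$. The exponent $2/5$ is sharp for $k=5$.**

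*Index Terms*— **Convex optimization, convergence rate, heavy-ball method, lower bounds, multi-step momentum, spectral gaps.**

## I. Introduction

Polyak's heavy-ball method [2] has settling time of order $\sqrt\kappa$ on strongly convex quadratics. If only an interval containing the Hessian eigenvalues is known, additional history terms with constant parameters do not improve its rate [4]–[6]. Samuelson, Mohammadi, and Jovanović [1] identify all three-step algorithms that attain this rate, and conclude that the third step helps neither the rate nor the worst-case noise amplification.

They also observe that the three-step convergence region is not convex, unlike the two-step triangle of [3]. An algorithm corresponds to a line segment parameterized by the eigenvalue. Over the whole class of quadratics, the entire segment must lie in the region. For a given problem, it may leave the region between two eigenvalues. We ask how much this freedom improves the rate in [1, Theorem 2], and what happens for any odd number of steps.

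The closest earlier work is by Arjevani, Shalev-Shwartz, and Shamir [7]. They prove a lower bound of order $\kappa^{1/k}$ on the settling time of $k$-step algorithms, and attain $\kappa^{1/3}$ with three steps when the spectral gap is large enough. Sarlette [4] gives a numerical example in which spectral information makes more memory useful. For a narrower class of consensus protocols, Yi, Chai, and Zhang [8] prove that a third step never helps and show by example that a fourth can. Cyclical stepsizes also exploit gaps [9], but they are time-varying. To our knowledge, the optimal three-step rate for a general spectrum, and its order for odd $k\geq5$, have not been determined before.

We find both. A third step helps exactly when there is a sufficiently wide gap around the geometric mean of the extreme eigenvalues. Thus the lower bound of [1] already holds for one $3\times3$ Hessian. For general odd $k$, we replace the bound $\kappa^{1/k}$ by one that is tight for every spectrum, up to a factor depending only on $k$.

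Section II formulates the problem, Section III states the results, and Section IV proves them.

## II. Motivation and background

We minimize $f(x)=\frac12x^TQx-q^Tx$, where $Q=Q^T\succ0$, using

$$x^{t+k}=\sum_{j=0}^{k-1}\beta_jx^{t+j}-\alpha\nabla f\Big(\sum_{j=0}^{k-1}\gamma_jx^{t+j}\Big)+w^t. \tag{1}$$

The parameters are real and satisfy $\sum\beta_j=\sum\gamma_j=1$. For $k=3$, this is the algorithm of [1]. The zero-mean noise $w^t$ does not affect the convergence rate and plays no further role.

### A. Modal decomposition

Let $m=\lambda_1<\dots<\lambda_n=L$ be the distinct eigenvalues of $Q$, with $n\ge2$, and let $\kappa=L/m$. In an eigenbasis of $Q$, the mode with eigenvalue $\lambda$ has characteristic polynomial

$$F_\lambda(z)=z^k+\sum_{j=0}^{k-1}(\alpha\gamma_j\lambda-\beta_j)z^j .$$

Every family of real monic polynomials of degree $k$ that is affine in $\lambda$ and satisfies $F_\lambda(1)=\alpha\lambda$, with $\alpha\neq0$, arises in this way.

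### B. Optimal convergence rate

The rate $\rho$ of (1) is the largest modulus of a root of $F_{\lambda_1},\dots,F_{\lambda_n}$. Let $\rho_k$ be its minimum over the parameters. The minimum is attained, because $F_m$ and $F_L$ determine the family and have bounded coefficients when $\rho\le1$. Since $F_m\ne F_L$ for a convergent algorithm, we have $0<\rho_{k+1}\le\rho_k<1$.

We work with

$$\tau:=\frac{1+\rho}{1-\rho}=2T_s-1,$$

where $T_s=1/(1-\rho)$ is the settling time, and write $\tau_k$ for its optimal value. For every spectrum, $\tau_2=\sqrt\kappa$ [3].

Throughout, constants in $O(\cdot)$ depend only on $k$. They do not depend on $n$, $\kappa$, or the eigenvalues.

## III. Main Results

We begin with the algorithm of [1].

**Theorem 1:** Let $1<\tau<\sqrt\kappa$. Then $\tau_3\le\tau$ if and only if two consecutive eigenvalues $a<b$ satisfy

$$\begin{aligned}\sqrt{(\tau-1)(\tau^2-1)\,ab}\;\ge\;&\sqrt{(L-\tau m)(L-\tau^2m)}\\&+\sqrt{\tau^3(a-m)(b-m)}+\sqrt{(L-a)(L-b)}.\end{aligned}\tag{2}$$

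Since $\tau_3\le\sqrt\kappa$, this determines $\tau_3$. The proof gives explicit optimal parameters.

**Corollary 1:** A three-step algorithm can beat the heavy-ball rate if and only if two consecutive eigenvalues $a<b$ satisfy

$$(\kappa^{1/4}+\kappa^{-1/4})(\sqrt{mL}-a)(b-\sqrt{mL})>2\sqrt{(a-m)(b-m)(L-a)(L-b)}.\tag{3}$$

If no pair does, every three-step algorithm that attains the heavy-ball rate on $Q$ attains it for all $\lambda\in[m,L]$.

Condition (3) fails whenever $\sqrt{mL}$ is an eigenvalue. Hence the single Hessian $\mathrm{diag}(m,\sqrt{mL},L)$ has the same optimal three-step rate, and the same optimal parameters, as the whole class studied in [1].

For more steps, let $g_i:=\log(\lambda_{i+1}/\lambda_i)$. An *allocation* is a vector $\nu=(\nu_1,\dots,\nu_{n-1})$ of nonnegative integers. Define

$$|\nu|:=\sum_i\nu_i,\qquad E(\nu):=\sum_i\frac{g_i}{2\nu_i+2},\qquad S(\nu):=2+2\max_i\nu_i,$$

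$$E_r^{\rm even}:=\min_{|\nu|\le r-1}E(\nu),\qquad E_r^{\rm odd}:=\min_{|\nu|\le r}\ \frac{S(\nu)}{S(\nu)-1}\,E(\nu).$$

**Theorem 2:** For every $r\ge1$ and every spectrum,

$$\log\tau_{2r+1}=\min\{E_r^{\rm even},E_r^{\rm odd}\}+O(1),\tag{4}$$

whereas $\log\tau_{2r}=E_r^{\rm even}+O(1)$.

The even estimate serves as the baseline for (4). Two additional steps add one unit to the allocation. One additional step adds the same unit, but multiplies the entire exponent by $S/(S-1)$.

For two eigenvalues, (4) recovers the order $\kappa^{1/k}$ of [7]. For the spectrum $\{m,\sqrt{mL},L\}$, it gives the following exponents of $\kappa$ in $\tau_k$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| exponent | 1/2 | 1/2 | 3/8 | 1/3 | 1/4 | 1/4 | 5/24 | 1/5 |

When the factor $S/(S-1)$ is too costly, the odd step gives no improvement at all.

**Theorem 3:** For every $r\ge1$ there is a constant $C_r$ such that, for every spectrum,

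$$E_r^{\rm odd}>E_r^{\rm even}+C_r\ \Rightarrow\ \rho_{2r+1}=\rho_{2r},\qquad E_r^{\rm odd}<E_r^{\rm even}-C_r\ \Rightarrow\ \rho_{2r+1}<\rho_{2r}.$$

**Corollary 2:** For odd $k\ge3$, let $\theta_k=2/5$ if $k\ne7$, and let $\theta_7=1/3$. There is $c_k>0$ such that

$$\max_i\lambda_{i+1}/\lambda_i\le c_k\kappa^{\theta_k}\quad\Rightarrow\quad\rho_k=\rho_{k-1}.$$

For $k=5$, the exponent $2/5$ cannot be increased.

## IV. Proofs

### A. The $\rho$-convergence condition in the half-plane

As in gain-margin theory [5], [6], [10], we express convergence through the values that a rational function omits. For $\rho\in(0,1)$, set

$$G_\lambda(s):=\Big(\frac{\tau-s}{2\rho\tau}\Big)^kF_\lambda\Big(\rho\,\frac{\tau+s}{\tau-s}\Big).$$

This invertible transformation identifies algorithms having $\alpha\ne0$ with affine families of real polynomials of degree at most $k$ such that

$$G_\lambda(\tau)=1,\qquad G_\lambda(1)=\tilde\alpha\lambda,\qquad\tilde\alpha\neq0.\tag{5}$$

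The rate is at most $\rho$ exactly when no $G_{\lambda_i}$ vanishes in $\mathbb H:=\{\operatorname{Re}s>0\}$. These polynomials then have nonnegative coefficients, and $\tilde\alpha>0$. The rate is strictly less than $\rho$ if each $G_{\lambda_i}$ has $k$ roots in the open left half-plane.

Let $\mu_i:=(\lambda_i-m)/(L-\lambda_i)$, so that $\mu_1=0$ and $\mu_n=\infty$. Call a real rational function *admissible* if it omits $-\mu_1,\dots,-\mu_n$ on $\mathbb H$. In particular, it has no zeros or poles there.

**Lemma 1:** For $\tau>1$, we have $\tau_k\le\tau$ if and only if some admissible $\phi$ of degree at most $k$ satisfies $\phi(1)=1/\kappa$ and $\phi(\tau)=1$.

*Proof:* We have $(L-m)G_\lambda=(L-\lambda)G_m+(\lambda-m)G_L$. Given an algorithm, take $\phi=G_m/G_L$. Conversely, write $\phi=N/D$ in lowest terms with $N(\tau)=D(\tau)=1$, and take $G_m=N$ and $G_L=D$. ∎

By rescaling $s$, it suffices that $\phi$ take the values $1/\kappa$ and $1$ at points $0<s_0<s_1$ with $s_1/s_0\le\tau$.

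We use two classical consequences of the Schwarz–Pick lemma. If $Y:\mathbb H\to\mathbb H$ is analytic and real on the positive axis, then $Y(\tau)\le\tau Y(1)$ for $\tau\geq1$, and $|\arg Y(s)|\le|\arg s|$ [11]. Applied to $\sqrt\phi$, the first gives the known bound $\tau\ge\sqrt\kappa$ for algorithms whose rate holds on all of $[m,L]$.

Finally, let $\eta_i$ be the point of $[-\log\kappa,0]$ nearest to $\log\mu_i$. Comparing $\lambda_i$ with $2m$ and $L/2$ gives $|\eta_i-\log(\lambda_i/L)|\le\log2$. Also, $\eta_n-\eta_1=\log\kappa$. If $|\nu|\le k$, at most $k$ of the weights $1/(2\nu_i+2)$ differ from $1/2$, so

$$\sum_i\frac{\eta_{i+1}-\eta_i}{2\nu_i+2}=E(\nu)+O(1).\tag{6}$$

### B. Proofs of Theorem 1 and Corollary 1

Write $G_\lambda=c_0+c_1s+c_2s^2+c_3s^3$ and $\Delta:=(\tau-1)(\tau^2-1)$. By the Routh–Hurwitz criterion, $G_\lambda$ has no root in $\mathbb H$ exactly when all $c_j\ge0$ and

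$$\mathcal H(\lambda):=\Delta\,(c_1c_2-c_0c_3)\ge0.$$

Introduce

$$X_1:=c_0+c_1+\tau^2(c_2+c_3),\qquad X_2:=c_0+c_2+\tau(c_1+c_3).$$

The map from the coefficients to $(G_\lambda(1),X_2,X_1,G_\lambda(\tau))$ is a Kronecker product of two Vandermonde matrices, so it is invertible. Under (5), expansion gives

$$\begin{aligned}\tau X_1-1&=(\tau-1)(c_0+\tau^2c_2),&1-X_1&=(\tau-1)(c_1+\tau^2c_3),\\ \tau^2X_2-1&=(\tau^2-1)(c_0+\tau c_1),&1-X_2&=(\tau^2-1)(c_2+\tau c_3),\end{aligned}\tag{7}$$

and

$$\begin{aligned}X_1X_2&=\tilde\alpha\lambda+\mathcal H,\\(\tau X_1-1)(\tau^2X_2-1)&=\Delta c_0+\tau^3\mathcal H,\\(1-X_1)(1-X_2)&=\Delta c_3+\mathcal H.\end{aligned}\tag{8}$$

*Necessity.* Let an algorithm achieve $\tau\le\sqrt\kappa$ on the spectrum, and suppose that $\mathcal H<0$ somewhere in $[m,L]$. This is automatic if $\tau<\sqrt\kappa$, by the interval bound in Section IV-A.

Since $\mathcal H$ is quadratic and nonnegative on the spectrum, we can write

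$$X_j=\delta_j(\lambda+v_j),\qquad\mathcal H=\delta_1\delta_2(\lambda-a)(\lambda-b),$$

with $\delta_1\delta_2>0$ and $\lambda_i\le a<b\le\lambda_{i+1}$ for some $i$. Setting $\lambda=0$ in (8) gives $v_1v_2=ab$. If both $\delta_j$ were negative, $\mathcal H=X_1X_2-\tilde\alpha\lambda$ would decrease on $[m,L]$, contradicting $\mathcal H(L)\ge0$. Thus both are positive.

Define

$$p_j:=\frac{\tau^jX_j(m)-1}{\delta_j},\qquad q_j:=\frac{1-X_j(L)}{\delta_j}.$$

These numbers are nonnegative by (7), and

$$(\tau^j-1)v_j=(L-\tau^jm)+p_j+q_j,\qquad j=1,2.\tag{9}$$

By (8), $p_1p_2\ge\tau^3(a-m)(b-m)$ and $q_1q_2\ge(L-a)(L-b)$. Multiplying the two equations (9) and applying the Cauchy–Schwarz inequality yields (2) for these $a$ and $b$.

It remains to enlarge $(a,b)$ to $(\lambda_i,\lambda_{i+1})$. First, (2) fails when $a=b\in[m,L]$. Both sides are then affine in $a$, and at the endpoints

$$\sqrt\Delta\,m<(\tau^2-1)m\le L-m,\qquad\sqrt\Delta\,L<\frac{\tau^2-1}{\sqrt\tau}L\le\tau^{3/2}(L-m).$$

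Now divide (2) by $\sqrt a$. The left side becomes independent of $a$, and the right side becomes concave in $1/a$. Since (2) fails at $a=b$, its validity at some $a<b$ implies its validity at every smaller $a\ge m$. The same argument lets us increase $b$. It also preserves strict inequality.

*Sufficiency.* Assume (2). Let $t_j:=(L-\tau^jm)/\sqrt{(L-\tau m)(L-\tau^2m)}$, so that $t_1t_2=1$. Choose

$$v_j=\frac{t_j\sqrt{\Delta ab}}{\tau^j-1},\qquad\frac1{\delta_j}=L+v_j+t_j\sqrt{(L-a)(L-b)},\qquad\tilde\alpha=\delta_1\delta_2(v_1+v_2+a+b).$$

Define $G_\lambda$ by (5) and $X_j=\delta_j(\lambda+v_j)$. Then $\mathcal H=\delta_1\delta_2(\lambda-a)(\lambda-b)$ is nonnegative on the spectrum. We have $q_j=t_j\sqrt{(L-a)(L-b)}$, and (2) and (9) give $p_j\ge t_j\sqrt{\tau^3(a-m)(b-m)}$.

The four quantities in (7) equal $\delta_j(p_j+\tau^j(\lambda-m))$ and $\delta_j(q_j+L-\lambda)$, so they are nonnegative on $[m,L]$. Substituting them into (8) shows that $c_0,c_3\ge0$ at $m$ and at $L$, hence on $[m,L]$.

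Suppose that $c_1$ or $c_2$ is negative at an eigenvalue. Then (7) gives $c_0,c_3>0$, and $\mathcal H\ge0$ forces both $c_1$ and $c_2$ to be negative. By (7), $|c_1|\le c_0/\tau$ and $|c_2|\le\tau c_3$. Since $\mathcal H\ge0$, both are equalities. This gives $G_\lambda(\tau)=0$, contradicting (5). Theorem 1 follows. ∎

*Proof of Corollary 1:* At $\tau=\sqrt\kappa$,

$$\Delta ab-\tau^3(a-m)(b-m)-(L-a)(L-b)=\tau(\tau+1)(\tau m-a)(b-\tau m).$$

Hence (3) is the strict form of (2) at $\tau=\sqrt\kappa$. If it holds, continuity and Theorem 1 give $\tau_3<\sqrt\kappa$.

Conversely, if $\tau_3<\sqrt\kappa$, one pair satisfies (2) along a sequence $\tau\uparrow\sqrt\kappa$. The first term on the right of (2) has order $(\sqrt\kappa-\tau)^{1/2}$, while all other terms are Lipschitz in $\tau$. The limiting inequality must therefore be strict.

Finally, suppose an algorithm achieves $\tau=\sqrt\kappa$ on the spectrum but not on $[m,L]$. The necessity argument applies, and (9) gives $\Delta ab>(p_1+q_1)(p_2+q_2)$ because $L-\tau m>0$. Thus (2) is strict, and (3) holds. ∎

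### C. Proof of the upper bounds in Theorem 2

We first build even functions with a prescribed asymptotic Bode plot.

**Lemma 2:** Let $(\ell_j,\ell_j')$ be finitely many disjoint bounded intervals, with integer multiplicities $\nu_j\geq0$ of total at most $r-1$. Let $H:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slope $2\nu_j+2$ where $H\in(\ell_j,\ell_j')$ and slope $2$ elsewhere. There is a function

$$\psi(s)=c\,s^2\,\frac{\prod_\xi(1+e^{-2\xi}s^2)}{\prod_{\xi'}(1+e^{-2\xi'}s^2)},\qquad c>0,$$

of degree at most $2r$ with the following properties.

(a) On $\mathbb H$, it omits $-\mu$ whenever $\mu\in[0,\infty]$ and $\log\mu\notin\bigcup_j(\ell_j+2,\ell_j'-2)$.

(b) For all real $u$, $\log\psi(e^u)=H(u)+O(1)$.

(c) The *corners* $\xi,\xi'$ are at least $1$ apart, and each is within $O(1)$ of some $H^{-1}(\ell_j)$ or $H^{-1}(\ell_j')$.

*Proof:* Discard the intervals with $\nu_j=0$ and those shorter than a large constant. In each remaining interval, modify $H$ as follows. Starting at height $\ell_j+5$, raise the slope by $2$ at each of $\nu_j$ points $\xi$ spaced $1$ apart. Then lower it by $2$ at each of $\nu_j$ points $\xi'$ spaced $1$ apart, ending at height $\ell_j'-5$. The result is

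$$H_0(u)=\log c+2u+2\sum(u-\xi)_+-2\sum(u-\xi')_+=H(u)+O(1).$$

This defines $\psi$ and gives (b) and (c).

If $u=\log|s|$ is at least $1/2$ from all corners, then

$$\big|\log|\psi(s)|-H_0(u)\big|\le-2\sum_{j\ge0}\log(1-e^{-1-2j})<2.$$

In the $j$th group of corners, place test points $s=\mathrm ie^u$, with $u$ midway between consecutive corners and at distance $1/2$ outside the two extreme ones. At these points, $\log|\psi|\in(\ell_j+2,\ell_j'-2)$. Add one test point near $0$ and one near $\mathrm i\infty$.

Let $0<\mu<\infty$ be as in (a). Then $|\psi|<\mu$ on an initial collection of groups and $|\psi|>\mu$ on the rest. The numerator of $\psi+\mu$ has the sign of the denominator of $\psi$ on the former, and the sign of the numerator of $\psi$ on the latter. It therefore changes sign $\nu_j$ times in group $j$. It changes sign once more at the transition, where $\psi<0$. This accounts for its full degree in $s^2$, so all its roots are imaginary. The cases $\mu=0,\infty$ are immediate. ∎

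Apply Lemma 2 to the intervals $(\eta_i,\eta_{i+1})$. Then $\psi$ is admissible, and Lemma 1 and (6) give

$$\log\tau_{2r}\le E_r^{\rm even}+O(1).\tag{10}$$

**Proposition 1:** $\log\tau_{2r+1}\le E_r^{\rm odd}+O(1)$.

*Proof:* Fix $\nu$ with $|\nu|\le r$. The case $\nu=0$ follows from $\tau_2=\sqrt\kappa$. Otherwise, choose $l$ with $2\nu_l+2=S:=S(\nu)\ge4$.

Let $K$ be a large constant depending only on $k$. Put $g:=\eta_{l+1}-\eta_l$ and

$$o_-:=\frac K2+\sum_{i<l}\frac{\eta_{i+1}-\eta_i}{2\nu_i+2},\qquad o_+:=\frac K2+\sum_{i>l}\frac{\eta_{i+1}-\eta_i}{2\nu_i+2},\qquad o:=o_-+o_+,$$

$$y:=\frac{g-(S-2)(o+2K)}{S-1},\qquad T:=y+2o+2K=\frac{g+So+2K}{S-1}.$$

By (6), $T=\frac S{S-1}E(\nu)+O(K)$. We also have

$$\frac g{S-2}+o-\frac{g+So}{S-1}=\frac{g-(S-2)o}{(S-1)(S-2)}.\tag{11}$$

If $y\le0$, reduce $\nu_l$ by one. Then (10) and (11) give the claim.

Assume $y>0$. Lower $\eta_{l+1},\dots,\eta_n$ by $y$, reduce $\nu_l$ by one, and apply Lemma 2 with $H(0)=-\log\kappa-K$. The $l$th interval corresponds to $o_-<u<T-o_+$, and $H(T)=K-y$. Define

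$$\omega_-:=e^{2o_-+K},\qquad\omega_+:=e^{T-2o_+-K}=e^y\omega_-,$$

$$\chi(s):=\frac{1+s}{1+e^{-T}s},\qquad\phi(s):=\psi(\chi(s))\,\frac{1+s/\omega_-}{1+s/\omega_+}.$$

The last factor is the odd step, and $\chi$ supplies damping to offset its phase lead.

The degree of $\phi$ is at most $2r+1$. Moreover, $\log\phi(1)=-\log\kappa-K+O(1)$ and $\log\phi(e^T)=K+O(1)$, with errors independent of $K$. For large $K$, Lemma 1 therefore gives $\log\tau_{2r+1}\le T$, provided that $\phi$ is admissible.

On $\mathbb H$ we have $\operatorname{Re}\chi\ge1$ and $|\chi|\le1+|s|$, so $\phi$ has no zeros or poles there. Fix $s\in\mathbb H$ and $\mu=\mu_i>0$ with $i\le l$, so that $\mu\le e^{\eta_l}$. We show that $\phi(s)\ne-\mu$.

*Case 1: $|s|\le\sqrt{\omega_-}/4$.* If $\phi(s)=-\mu$, then $\psi(\chi)=-\mu(1+\epsilon)$ with $|\epsilon|\le|s|/\omega_-\le1/4$. By Lemma 2(a), the principal square root of $(\psi+\mu/2)/(\psi+2\mu)$ maps $\mathbb H$ into itself. At $\chi$, this ratio equals $-(1+2\epsilon)/(2-2\epsilon)$. The angle inequality of Section IV-A gives

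$$\pi-5|\epsilon|\le2|\arg\chi|\le\pi-\frac2{1+|s|}.$$

Hence $5|s|(1+|s|)\ge2\omega_-$, which is false in this case.

*Case 2: $|s|>\sqrt{\omega_-}/4$.* Here $t:=|\chi|\ge\frac12\min\{|s|,e^T\}\ge\sqrt{\omega_-}/8$. Below, $\gtrsim$ hides positive constants that depend on $k$ but not on $K$. Since $H'\ge2$,

$$\psi(t)\gtrsim e^{\eta_l+K}\,t^2/\omega_-.$$

If $\log t$ is at least $1/2$ from every corner $\xi$, comparing factors gives $|\psi(\chi)|\gtrsim\psi(t)$.

Otherwise exactly one numerator factor is exceptional. For that factor,

$$|1+e^{-2\xi}\chi^2|\ge(1+e^{-2\xi}t^2)\cos(\arg\chi),\qquad\cos(\arg\chi)\ge1/t,$$

so $|\psi(\chi)|\gtrsim\psi(t)/t$. Because $\log t\ge o_-+K/2-\log8$, Lemma 2(c) forces $\xi\ge T-o_+-O(1)$ when $K$ is large. Thus $t\gtrsim\omega_-$.

In both situations, $|\psi(\chi)|\gtrsim e^{\eta_l+K}$. The last factor of $\phi$ has modulus at least one on $\mathbb H$. Hence $|\phi(s)|>\mu$ for large $K$.

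For $i>l$, apply the same argument to $1/\phi(e^T/s)$. Since $\chi(e^T/s)=e^T/\chi(s)$, this function has the same form as $\phi$, with $\psi$ replaced by $e^{-y}/\psi(e^T/\cdot)$, the intervals reflected, and $o_-$ and $o_+$ exchanged. ∎

### D. Proof of the lower bounds in Theorem 2

Let $\phi=N/D$ be as in Lemma 1, in lowest terms, with $N(\tau)=D(\tau)=1$. Put $T:=\log\tau$ and

$$W:=N'D-ND',\qquad\Pi(s):=N(s)D(-s)-N(-s)D(s).$$

The polynomial $\Pi$ is odd, and $\Pi(\mathrm i\omega)=2\mathrm i|D(\mathrm i\omega)|^2\operatorname{Im}\phi(\mathrm i\omega)$.

Choose a set of $O(1)$ real *breakpoints*. It must contain $0$, $T$, and the log-moduli of the nonzero roots of $N$, of $D$, and of $\Pi$ if $\Pi\not\equiv0$. Remove from $[0,T]$ all points within a large constant distance $M=M(k)$ of a breakpoint. Call the remaining components *regular intervals*. There are $O(1)$ of them, and they cover all but length $O(1)$ of $[0,T]$.

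Let $\log|s|$ lie in a regular interval $I$, at distance $d$ from the breakpoints. Factoring $N$ and $D$ shows that each is a positive multiple of a power of $s$, up to a factor $1+O(e^{-d})$. It also shows that

$$s\phi'(s)/\phi(s)=\sigma_I+O(e^{-d})\tag{12}$$

for an integer $\sigma_I$.

Suppose $\sigma_I\ge1$. Along the quarter circle from $e^u$ to $\mathrm ie^u$, with $u\in I$, the argument of $\phi$ increases from $0$ to a value $\vartheta$ within $\pi/4$ of $\sigma_I\pi/2$. Define the integer $b_I\ge0$ by $b_I\pi<\vartheta\le(b_I+1)\pi$. It does not depend on $u\in I$, because $\Pi$ either has no zeros there or vanishes identically. We have

$$e_I:=\sigma_I-2b_I-1\in\{-1,0,1\}.$$

**Lemma 3:** There is an allocation $\nu$ with $2|\nu|\le k-1$ such that $2b_I+2\le S(\nu)$ whenever $\sigma_I\geq1$, and

$$E(\nu)\le\sum_{I:\,\sigma_I\ge1}\Big(1-\frac{1-e_I}{2b_I+2}\Big)|I|+O(1).\tag{13}$$

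*Proof:* Let $h(u):=\log\phi(e^u)$. If $b_I\ge1$, each quarter circle has a unique interior point at which $\arg\phi=\pi$. The value of $\phi$ there varies continuously with $u\in I$ and avoids every $-\mu_j$. It therefore stays in one interval $(-\mu_{i+1},-\mu_i)$, and we *assign* $I$ to this $i$. By (12), $h(I)$ lies within $O(1)$ of $(\log\mu_i,\log\mu_{i+1})$. Let $\nu_i$ be the largest $b_I$ assigned to $i$, or zero if there is none.

To bound $|\nu|$, replace $\phi$ by $\tilde\phi(s):=\phi\big((s+\epsilon)/(1+\epsilon s)\big)$ for small $\epsilon>0$. This function maps the closed right half-plane, including $\infty$, into

$$\Omega:=\mathbb C\setminus\{-\mu_1,\dots,-\mu_{n-1}\}.$$

It is bounded and nonconstant there, so it is not real on the whole imaginary axis. Its polynomial $\tilde\Pi$ is thus nonzero, odd, and of degree at most $2k-1$. Consequently, $\tilde\phi(\mathrm i\omega)$ is real for at most $k-1$ values $\omega\in(0,\infty)$.

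In the universal cover of $\Omega$, the lifts of the components of $\Omega\cap\mathbb R$ are disjoint lines. They separate copies of the upper and lower half-planes, whose adjacency graph is a tree. Lift $\tilde\phi$ on the closed first quadrant. The ray $[0,\infty]$ maps into one line $\Gamma$, so the lifted curve $\omega\mapsto\tilde\phi(\mathrm i\omega)$ begins and ends on $\Gamma$.

For each $i$ with $\nu_i\ge1$, fix a quarter circle that realizes $\nu_i$. For small $\epsilon$, its image crosses the negative and positive axes alternately, at least $\nu_i$ times, beginning in $(-\mu_{i+1},-\mu_i)$. Its lift does not backtrack in the tree. Hence $\nu_i$ distinct lines separate its endpoint from $\Gamma$. Different $i$ give different branches of the tree, and therefore different lines.

The lifted curve $\tilde\phi(\mathrm i\omega)$ visits all these endpoints and returns to $\Gamma$. It meets each of the $|\nu|$ lines at least twice, so $2|\nu|\le k-1$.

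Now let $\varpi$ equal $1/(2\nu_i+2)$ on $(\log\mu_i,\log\mu_{i+1})$. By (6),

$$E(\nu)=\int_0^T\varpi(h(u))\,h'(u)\,du+O(1).$$

Since $N$ and $D$ have nonnegative coefficients, $|h'|\le k$. The complement of the regular intervals thus contributes $O(1)$. By (12), an interval with $\sigma_I\le0$ contributes at most $O(1)$. An interval with $\sigma_I\ge1$ contributes at most $\sigma_I|I|/(2b_I+2)+O(1)$; for $b_I=0$ this uses only $\varpi\le1/2$. This proves (13). ∎

For $k=2r$, Lemma 3 gives $|\nu|\le r-1$ and $E(\nu)\le T+O(1)$. Together with (10), this proves the even estimate.

For odd $k$, we show that $e_I$ averages to zero at an optimum. This follows from an exact optimality condition.

**Lemma 4:** Let $k\geq3$ be odd and $\tau=\tau_k<\tau_{k-1}$. Then $\Pi\not\equiv0$ and

$$R(s):=\frac{sW(s)}{\Pi(s)}=C\Big[1+\Big(1-\frac1s\Big)\Big(1-\frac s\tau\Big)\Theta(s)\Big],\qquad\Theta(s)=\sum_j\frac{A_js}{s^2+\omega_j^2}.\tag{14}$$

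Here $C\ge1/2$, all $A_j$ and $\omega_j$ are positive, and the sum has at most $k-1$ terms (possibly none). Moreover, $\Theta(1)\le1$, $\Theta(\tau)\le1$, and $\Theta(t)\le2$ whenever $t>0$ and $D(-t)=0$.

*Proof:* By Lemma 1, $\phi$ has degree exactly $k$. An even function has even degree, so $\Pi\not\equiv0$.

Regard $G_\lambda$, $W$, and $\Pi$ as having degrees $k$, $2k-2$, and $2k$. Count any deficiency as a zero at $\infty$, where we use the coordinate $1/s$. Let $Z$ be the set of roots of $G_{\lambda_1},\dots,G_{\lambda_n}$ in $\mathrm i\mathbb R\cup\{\infty\}$. By coprimality, each $\zeta\in Z$ is a root of only one of them. Let $d_\zeta$ be its multiplicity.

Replacing $(N,D)$ by another real basis of their span multiplies $W$ and $\Pi$ by the same constant. Using a basis that contains the relevant $G_{\lambda_i}$, we see that $W$ has order exactly $d_\zeta-1$ at $\zeta$, and that $\Pi$ has order at least $d_\zeta$. In particular, $\sum d_\zeta\le2k$.

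*Step 1: Perturbations.* Perturb $N$ and $D$ among real polynomials of degree at most $k$. Keep $\phi(1)$ and $\phi(\tau)$ fixed, and require each $\zeta\in Z$ to move as a single root of multiplicity $d_\zeta$. By coprimality, $V:=\dot ND-N\dot D$ can be any real polynomial of degree at most $2k$. The linearized requirements at $1$, $\tau$, and finite $\zeta$ are

$$V(1)=V(\tau)=0,\qquad V+\dot\zeta\,W\ \text{ vanishes to order }d_\zeta\text{ at }\zeta,$$

with the analogous condition in the coordinate $1/s$ at $\infty$.

The highest-order condition at $\zeta$ determines $\dot\zeta$. The other $2+\sum(d_\zeta-1)\le2k$ conditions on $V$ are independent, by Hermite interpolation. The implicit function theorem therefore realizes every solution by an actual perturbation.

No solution can have $\operatorname{Re}\dot\zeta<0$ for all $\zeta\in Z$, since that would lower the rate. By Gordan's theorem and conjugate symmetry, all solutions satisfy a relation

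$$\sum_\zeta y_\zeta\dot\zeta=0,\qquad y_\zeta\ge0\ \text{ not all zero}.\tag{15}$$

The relation extends by linearity to complex $V$.

*Step 2: The multipliers.* If $\sum d_\zeta<2k$, Hermite interpolation would let us prescribe all $\dot\zeta$, contradicting (15). Hence $\sum d_\zeta=2k$, and the zeros of $\Pi$ are exactly the points of $Z$, with orders $d_\zeta$. We can still prescribe all but any one of the $\dot\zeta$, so (15) is the only linear relation up to scale.

The residue theorem for $V/[\Pi\cdot(s-1)(s-\tau)]$ gives such a relation. Therefore the residues of

$$\frac{R(s)}{s(s-1)(s-\tau)}\tag{16}$$

at the finite points of $Z$, which are simple poles, are proportional to the $y_\zeta$.

Since $\Pi$ is odd, both $0$ and $\infty$ belong to $Z$, with odd multiplicities. Comparing lowest and highest coefficients, and using that $k$ is odd, gives

$$R(0)=d_0/2,\qquad R(\infty)=d_\infty/2.$$

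The residue of (16) at $0$ is thus positive, and hence so are those at the other finite points $\pm\mathrm i\omega_j$ of $Z$. Write the latter as $a_j/(2\omega_j^2)$. Then

$$R(s)-(s-1)(\tau-s)\sum_j\frac{a_j}{s^2+\omega_j^2}$$

has no poles on the sphere, so it is a constant $C$. Evaluating at $0$ and $\infty$ gives

$$C=\frac{d_0}2+\tau\sum_j\frac{a_j}{\omega_j^2}=\frac{d_\infty}2+\sum_ja_j.$$

With $A_j=\tau a_j/C$, this proves (14), $C\ge1/2$, and the bounds on $\Theta(1)$ and $\Theta(\tau)$.

*Step 3: Real poles.* Suppose $D(s)=(s+t)D_1(s)$ with $t>0$. Direct substitution gives

$$R(-t)=\frac{tD'(-t)}{D(t)}=\frac{D_1(-t)}{2D_1(t)}.$$

The roots of $D_1$ lie in the closed left half-plane, so $|R(-t)|\le1/2\le C$. By (14), $(1+1/t)(1+t/\tau)\Theta(t)\le2$. ∎

**Proposition 2:** If $\tau_{2r+1}<\tau_{2r}$, then $\log\tau_{2r+1}\ge E_r^{\rm odd}-O(1)$.

*Proof:* Take an optimal $\phi$ and use Lemma 4. Let $p(u)$ count the roots of $D$ with modulus less than $e^u$. Define

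$$e^*(u):=\begin{cases}(-1)^{p(u)}\,\dfrac{d}{du}\log\Theta(e^u),&\Theta(e^u)>2,\\[1ex]0,&\text{otherwise}.\end{cases}$$

Each term of $\Theta(e^u)$ is positive and has logarithmic derivative in $[-1,1]$, so $|e^*|\le1$.

Consider a component of $\{u\in[0,T]:\Theta(e^u)>2\}$. By Lemma 4, $\Theta=2$ at both of its ends, and no real root of $D$ has its log-modulus inside. Nonreal roots come in conjugate pairs, so the parity of $p$ is constant on the component. Therefore

$$\int_0^Te^*(u)\,du=0.\tag{17}$$

If $\Theta\not\equiv0$, include among the breakpoints the log-moduli of its nonzero zeros and poles, and the solutions of $\Theta(e^u)=2$. On a regular interval $I$, the function $\Theta$ is a positive multiple of $s^{j}$ up to a factor $1+O(e^{-d})$. Since $\Theta$ is odd and its logarithmic slope is bounded by one, $j=\pm1$.

Between consecutive breakpoints, $\log(\Theta(e^u)/2)$ has constant sign. It also differs from an affine function of slope $\pm1$ by a bounded amount independent of $M$. Hence, throughout $I$, either $\Theta=O(e^{-M})$ or $1/\Theta=O(e^{-M})$. The first alternative also covers $\Theta\equiv0$.

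Let $\sigma_I\ge1$. We compute the direction of $R$ at $s=\mathrm ie^u$, $u\in I$, in two ways, each with error $O(e^{-M})$. First,

$$R=\frac{s\phi'}\phi\cdot\frac{ND}{2\mathrm i\,|ND|\sin\vartheta}$$

has direction $\mathrm i^{\,2p+\sigma_I-1-2b_I}=(-1)^p\,\mathrm i^{\,e_I}$. Second, by (14), its direction is $1$ when $\Theta$ is small and $\mathrm i^{\,j}$ when $\Theta$ is large.

For large $M$, these fourth roots of unity must agree. Thus $e_I=0$ when $\Theta$ is small, and $e_I=(-1)^pj$ when it is large. In both cases,

$$e_I|I|=\int_Ie^*(u)\,du+O(1).$$

Take $\nu$ from Lemma 3, so that $|\nu|\le r$, and let $S=S(\nu)$. Since $1-e_I\ge0$, we may replace $2b_I+2$ by $S$ in (13). Since $1-(1-e^*)/S\ge0$, we may then extend the integration to all of $[0,T]$. By (17),

$$E(\nu)\le\int_0^T\Big(1-\frac{1-e^*(u)}S\Big)du+O(1)=\frac{S-1}S\,T+O(1).\qquad∎$$

The upper bound in (4) follows from (10) and Proposition 1. The lower bound follows from the even estimate if $\tau_{2r+1}=\tau_{2r}$, and from Proposition 2 otherwise. This completes the proof of Theorem 2.

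### E. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3:* If $\rho_{2r+1}<\rho_{2r}$, then Proposition 2 and (10) give

$$E_r^{\rm odd}\le E_r^{\rm even}+O(1).\tag{18}$$

This is the contrapositive of the first implication. The second follows from Theorem 2. ∎

*Proof of Corollary 2:* Let $k=2r+1$ and $\rho_k<\rho_{k-1}$. It suffices to show that $\log\kappa\le g_{\max}/\theta_k+O(1)$, where $g_{\max}=\max_i g_i$.

Let $\nu$ attain $E_r^{\rm odd}$, and let $S=S(\nu)$. If $|\nu|<r$, then (18) gives $E(\nu)=O(1)$, so $\log\kappa=O(1)$.

Assume $|\nu|=r$. Among the indices with $2\nu_i+2=S$, let $l$ minimize $g_i$. Let $X$ be the sum of $g_i$ over the other such indices, and let $Y$ be the sum over all remaining indices. Thus $\log\kappa=g_l+X+Y$.

Reducing $\nu_l$ by one gives an allocation that is feasible for $E_r^{\rm even}$. Combine (18) with identity (11), taking $g=g_l$ and $o=E(\nu)-g_l/S$. This gives $(S-2)o\le g_l+O(1)$, and hence

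$$\frac{S-2}S\,X+Y\le g_l+O(1).$$

There are four cases.

- If $S\ge6$, then $X+Y\le\frac32g_l+O(1)$, so $\log\kappa\le\frac52g_{\max}+O(1)$.
- If $S=4$ and $r\le2$, then $X\le g_{\max}$, so $\log\kappa\le2g_l+X/2+O(1)\le\frac52g_{\max}+O(1)$.
- If $S=4$ and $r=3$, then $X+Y\le2g_l+O(1)$, so $\log\kappa\le3g_{\max}+O(1)$.
- If $S=4$ and $r\ge4$, then $X\ge3g_l$, which forces $g_l=O(1)$ and $\log\kappa=O(1)$.

For sharpness, take $2/5<\theta<1/2$ and the spectrum $\{1,\kappa^\theta,\kappa^{2\theta},\kappa\}$. Its largest consecutive ratio is $\kappa^\theta$. The allocation $(1,1,0)$ gives

$$E_2^{\rm odd}\le\tfrac23(1-\theta)\log\kappa,\qquad\text{while}\qquad E_2^{\rm even}=\big(\tfrac12-\tfrac\theta4\big)\log\kappa.$$

By Theorem 2, $\tau_5/\tau_4=O(\kappa^{-(5\theta-2)/12})$, which tends to zero. ∎

## V. Concluding remarks

For a quadratic with known spectrum, Theorem 1 gives exactly the improvement in rate that the non-convex three-step region of [1] permits. Theorem 2 gives the improvement for every odd number of steps, up to a factor depending only on that number. An odd step can help only when some ratio of consecutive eigenvalues exceeds a constant multiple of a fixed power of $\kappa$.

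These results concern asymptotic rates and do not bound the transient growth or noise amplification of the faster algorithms. For odd $k\ge5$, we have not determined the exact rate when the last step helps, or whether it helps when $|E_r^{\rm odd}-E_r^{\rm even}|\le C_r$.
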